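# Pure Differentially Private Multi-Sampling with Additive Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

A private multi-sampler turns $n$ records from an unknown distribution into $m$ synthetic records whose joint law is close to that of $m$ real ones. Under pure differential privacy, known methods for high-dimensional data need at least $m$ times the dimension many records. We show that the cost of privacy is additive. For exponential families with $D$ parameters that satisfy a smoothness condition, $m+\tilde O(D/\varepsilon+\min\{\sqrt{mD}/\varepsilon,\,D/\varepsilon^2\})$ records suffice, with polylogarithmic dependence on the accuracy. We determine the optimal cost, up to logarithmic factors, for bounded-bias Bernoulli products and for Gaussians with known or unknown covariance. For these families, this settles the pure-privacy case of two questions of Cheu and Nayak.

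## 1 Introduction

Differential privacy (Dwork et al., 2006) limits what a data release can reveal about any one person. Synthetic records are an attractive form of release because they can be analyzed with ordinary tools. If they are close in total variation to a real sample, then every test and confidence interval computed from them keeps its usual guarantee.

Private sampling (Raskhodnikova et al., 2021) formalizes this goal for one output record, and Cheu and Nayak (2025) extend it to $m$ records. For $d$-dimensional Gaussians with known covariance, their pure $\varepsilon$-private algorithm reaches joint error $\alpha$ from $\tilde O(m^2d^{3/2}/(\alpha\varepsilon))$ inputs. Privately learning all $D$ parameters (Bun et al., 2019) and then sampling costs $\tilde O(mD/\alpha^2+\sqrt m\,D/(\alpha\varepsilon))$. Cheu and Nayak ask whether the multiplicative factor of $m$ can be avoided. They also ask what is gained if the outputs need not be exactly independent.

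We study these questions under pure privacy. Zare Moayedi et al. (2026) recently gave Gaussian samplers with independent outputs whose dimension-dependent cost grows as $\sqrt m$. As we will see, no pure private algorithm has that guarantee. This leaves the following question: how many records beyond $m$ does a pure private algorithm need, if only the joint law of its $m$ outputs must be accurate?

Our answer has three parts. First, Section 3 gives a sampler for exponential families whose overhead $n-m$ stays below $\tilde O(D/\varepsilon^2)$ however large $m$ is. The sampler is not computationally efficient. Second, Section 4.1 gives matching upper and lower bounds for three standard families. It also shows that exactly independent outputs require $\Omega(md/\varepsilon)$ records, so a slight dependence is necessary to remove the factor of $m$. Third, Section 4.2 shows that once $m\ge D$, approximate privacy with small $\delta$ saves only logarithmic factors over pure privacy.

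## 2 Preliminaries

This section defines samplers and the exact, non-private sampler on which our algorithm is built. It ends with the quantity that we bound. Throughout, $\varepsilon\in(0,1]$ and $\alpha\in(0,1/4]$. Differential privacy (DP) is recalled in Appendix A.

**Multi-Sampling.** Accuracy is measured over both the data and the coins of the algorithm.

**Definition 1** (Sampler). An algorithm $\mathcal A:\mathcal X^n\to\mathcal X^m$ is an *$(m,\alpha)$-sampler* for a family $\mathcal P$ if, for every $P\in\mathcal P$, the law $Q_P$ of $\mathcal A(X)$ with $X\sim P^n$ satisfies $\mathrm{TV}(Q_P,P^m)\le\alpha$.

Cheu and Nayak call this notion qualitatively weak multi-sampling. We write
$$r=n-m,\qquad h=\frac1r-\frac1n=\frac{m}{nr}\le\min\Big\{\frac m{r^2},\frac1r\Big\}.\tag{1}$$

**Conditional Resampling.** Let the members of $\mathcal P$ have densities proportional to $\exp\langle\theta,\phi(x)\rangle$ with respect to a common measure, where $\phi:\mathcal X\to\mathbb R^D$. Then $T(X)=\sum_i\phi(x_i)$ is a sufficient statistic.

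**Definition 2** ($K$ and $\psi_y$). Let $K(y\mid T)$ be the conditional density of $y=(x_1,\dots,x_m)$ given $T(X)=T$. We call $T$ *attainable* if it belongs to the probability-one set on which this density is specified. For each $y$, we fix a $C^2$ function $\psi_y$ on an open subset of $\mathbb R^D$ that equals $\log K(y\mid\cdot)$ at the attainable points of that subset.

The kernel $K$ does not depend on $P$. A draw $Y\sim K(\cdot\mid T(X))$ therefore has law exactly $P^m$.

**Problem Setup.** We consider three families. Each has a parameter count $D$. Each also has a second quantity $B$, which measures the information that $m$ records carry about the distribution.

| Family | Members | $D$ | $B$ |
|---|---|---|---|
| $\mathcal B_d$ | $\bigotimes_{j\le d}\mathrm{Bern}(p_j)$ with $p_j\in[1/3,2/3]$ | $d$ | $d$ |
| $\mathcal M_d$ | $N(\mu,I)$ with $\lVert\mu\rVert\le R$ | $d$ | $d$ |
| $\mathcal G_d$ | $N(\mu,\Sigma)$ with $\lVert\mu\rVert\le R$ and $I\preceq\Sigma\preceq\kappa I$ | $d(d+3)/2$ | $d\min\{m,d\}$ |

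Here $R,\kappa\ge1$, and we set them to $1$ when they are absent.

**Definition 3** (Overhead). The *overhead* of an $(m,\alpha)$-sampler that reads $n$ records is $n-m$.

Our bounds on the overhead are expressed through
$$\Delta=\min\Big\{\frac{\sqrt{mD}}{\varepsilon},\ \frac{D}{\varepsilon^2}\Big\}.$$

## 3 Pure Private Resampling

In this section we make $K$ private while barely changing its output on real data. The difficulty is already visible for $\mathcal M_d$.

Moving one record by a vector $v$ changes $\log K$ by about $\langle\nabla\psi_y,v\rangle$, and the gradient typically has norm $\sqrt{hD}$. A typical gradient is nearly orthogonal to every centered record, so the privacy loss is about $\sqrt{hD}$. For a record aligned with the gradient, the loss is $\sqrt D$ times larger. Pure privacy must cover this case too, and we want to avoid paying that factor.

**The Envelope Sampler.** We keep $K$ only on a set of *good pairs* $(X,y)$, in which no record is aligned with the gradient. We then take the smallest extension that has the ratios required by privacy:
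$$F(y\mid X)=\sup\big\{K(y\mid T(X'))\,e^{-\varepsilon\,\mathrm{dist}(X,X')}:\ (X',y)\text{ is good}\big\}.\tag{2}$$
Here $\mathrm{dist}$ is Hamming distance and $\sup\emptyset=0$. The sampler outputs $y$ with density proportional to $F(y\mid X)$.

Privacy is automatic. For accuracy, we must show that the supremum adds almost no mass. This needs one condition on the kernel.

**Definition 4** (Smooth pair). Let $T$ be attainable and let $U$ be the ball of radius $r/C_0$ around $T$. The pair $(T,y)$ is *$C_0$-smooth* if $\psi_y$ is defined on $U$, $\|\nabla^2\psi_y\|_{\rm op}\le C_0h$ on $U$, and every point of $(T+\mathbb Z^D)\cap U$ is attainable.

**Theorem 1.** *Let $C_0,M\ge1$ and $L=\log(10nDM/\alpha)$. Suppose that every $P\in\mathcal P$, with $\mu=\mathbb E_P\phi$, satisfies the following.*

1. *$\|\mu\|\le M$, and $\mathbb E_P\exp(|\langle u,\phi(x)-\mu\rangle|/C_0)\le2$ for all unit vectors $u$.*
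2. *For $X\sim P^n$, the pair $(T(X),(x_1,\dots,x_m))$ is $C_0$-smooth with probability at least $1-\alpha$.*

*There is a constant $C$, depending only on $C_0$, such that if*
$$r\ge\frac{CDL^2}{\varepsilon}\qquad\text{and}\qquad h\le\frac{\varepsilon^2}{CDL^4},\tag{3}$$
*then $\mathcal P$ has a $2\varepsilon$-DP $(m,8\alpha)$-sampler that reads $n$ records.*

By (1), condition (3) holds whenever $r\ge CL^4(D/\varepsilon+\Delta)$.

The main step of the proof is a decoupling argument. If editing $t$ records raises the envelope above $K$, then those records must be aligned with the gradient. We replace them by fresh copies, which makes the gradient independent of them. Alignment then has probability far below $n^{-t}$, so we can sum over all sets of records. The algorithm and its analysis are in Appendix C.

## 4 Overhead Upper and Lower Bounds

We now apply Theorem 1 to the three families and show that the resulting bounds are optimal. We then compare pure and approximate privacy.

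### 4.1 Bounds for the Three Families

For each family, $K$ has a closed form and smoothness is a short calculation. The exception is $\mathcal G_d$ with $m<d$. There we analyze the envelope (2) directly for one output record and repeat it.

**Theorem 2.** *Let $L=\log(10mdR\kappa/(\alpha\varepsilon))$. Each of $\mathcal B_d,\mathcal M_d,\mathcal G_d$ has an $\varepsilon$-DP $(m,\alpha)$-sampler with overhead*
$$O\big(L^4\,(B/\varepsilon+\Delta)\big).$$
*Moreover, let $V\in C^2(\mathbb R^d)$ satisfy $I\preceq\nabla^2V\preceq C_0I$. The family of densities proportional to $e^{\langle\theta,x\rangle-V(x)}$ with mean of norm at most $R$ has such a sampler with overhead $O_{C_0}(L^4d/\varepsilon^2)$.*

Even at $m=1$, this improves the pure private bound of Cheu and Nayak from $\tilde O(d^{3/2}/(\alpha\varepsilon))$ to $\tilde O(d/\varepsilon)$, and it does not need the covariance to be known.

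**Theorem 3.** *There are absolute constants $c,C,d_0>0$ such that the following hold for each of $\mathcal B_d,\mathcal M_d,\mathcal G_d$, provided that $d\ge d_0$ and, where they apply, $R\ge\sqrt d$ and $\kappa\ge2$.*

*(a) Every $\varepsilon$-DP $(m,1/4)$-sampler has $n\ge c\,(m+(B+\sqrt{mD})/\varepsilon)$.*

*(b) If $\alpha,\delta\le(\varepsilon/(md))^C$, every $(\varepsilon,\delta)$-DP $(m,\alpha)$-sampler has overhead at least $c\Delta$. If also $\delta=0$, its overhead is at least $c\,(B/\varepsilon+\Delta)$.*

*(c) Suppose an $\varepsilon$-DP algorithm has, for every $P$ in the family, an output law of the form $\hat P^m$ with $\mathrm{TV}(\hat P,P)\le1/4$. Then $n\ge c\,md/\varepsilon$.*

Theorem 2 and part (a) give the sample complexity for every $\alpha\le1/4$:
$$n=\tilde\Theta\Big(m+\frac{B+\sqrt{mD}}{\varepsilon}\Big).$$
For inverse-polynomial $\alpha$, part (b) shows that the overhead itself is $\tilde\Theta(B/\varepsilon+\Delta)$. Some restriction on $\alpha$ is needed in (b). At constant $\alpha$ and very large $m$, the Gaussian sample amplifier of Axelrod et al. (2020) can be applied to our output, and the overhead becomes negative.

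Part (c) completes the answer to the two questions of Cheu and Nayak. Under pure privacy, the factor of $m$ is unavoidable for independent outputs. It disappears once the joint law may be $\alpha$-close to a product.

### 4.2 Cases Where Pure Privacy Is Free

The term $\Delta$ is necessary even under approximate privacy, so only $B/\varepsilon$ is specific to $\delta=0$. When $m\ge D$, this term is $O(\Delta)$. In the range of Theorem 3(b), the two notions then have the same overhead up to logarithmic factors.

For smaller $m$ there is a real gap. The next theorem, together with Theorem 3(b), determines it for Bernoulli products.

**Theorem 4.** *For $\delta\in(0,1/2)$, the family $\mathcal B_d$ has a polynomial-time $(\varepsilon,\delta)$-DP $(m,\alpha)$-sampler with overhead $O(\Delta\log^2(10d/(\alpha\delta)))$.*

This sampler clips the column counts and draws from $K$. Its privacy comes entirely from the randomness of sampling. Repeating the single-record sampler of Raskhodnikova et al. (2021) would instead use $\tilde O(m\sqrt d/\varepsilon)$ records.

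## 5 Conclusion

We have determined the cost of pure private multi-sampling, up to logarithmic factors, for bounded-bias Bernoulli products and for Gaussians. For large batches, the number of real records per synthetic record tends to one. It remains open to obtain the same bounds in polynomial time, to remove the logarithmic factors, and to verify smoothness for discrete models with interactions.

## Overview

Appendix A recalls differential privacy and the results that we cite. Appendix B discusses related work. Appendix C gives the algorithm and proves Theorem 1. Appendix D proves Theorems 2, 3 and 4.

## A Omitted Definitions

Two datasets in $\mathcal X^n$ are neighbors if they differ in one record.

**Definition 5** ($(\varepsilon,\delta)$-DP). An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(X)\in E]\le e^\varepsilon\Pr[\mathcal A(X')\in E]+\delta$ for all neighbors $X,X'$ and all events $E$. It is $\varepsilon$-DP, or pure private, if $\delta=0$.

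We use two results about privacy.

**Advanced composition** (Dwork et al., 2010). For any $\delta'>0$, a composition of $k$ algorithms, each $(\varepsilon_0,\delta_0)$-DP, is $(\varepsilon_0\sqrt{2k\log(1/\delta')}+k\varepsilon_0(e^{\varepsilon_0}-1),\ k\delta_0+\delta')$-DP.

**Hypothesis selection** (Bun et al., 2019). For every finite set $\mathcal H$ of distributions, there is an $\varepsilon$-DP algorithm with the following guarantee. Given $O(\log(|\mathcal H|/\alpha)(\gamma^{-2}+(\gamma\varepsilon)^{-1}))$ samples from a distribution within total variation $\gamma$ of $\mathcal H$, it returns a member of $\mathcal H$ within $4\gamma$ with probability $1-\alpha$.

We also use Hoeffding's inequality (with and without replacement), Bernstein's inequality, and the following standard facts (Vershynin, 2018).

- A $t\times d$ standard Gaussian matrix has norm $O(\sqrt{t+d+u})$ with probability $1-e^{-u}$.
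- The empirical second moment of $O(d+u)$ independent $O(1)$-sub-Gaussian vectors is accurate to any fixed constant in operator norm, with probability $1-e^{-u}$.
- A centered quadratic polynomial of Gaussians with variance $O(1)$ is $O(1)$-sub-exponential.

## B Related Work

Three lines of work are closest to ours. The first is private sampling. Raskhodnikova et al. (2021) introduced the problem and the family $\mathcal B_d$, and Theorem 4 extends their clip-and-sample algorithm to many outputs. Ghazi et al. (2023) gave approximate-DP samplers for Gaussians. They also gave a pure private single-record sampler for arbitrary Bernoulli products that uses $\tilde O(d/(\alpha\varepsilon))$ records. Iverson et al. (2025) treated unbounded Gaussians. The earlier work on multi-sampling is that of Cheu and Nayak (2025) and Zare Moayedi et al. (2026). The latter obtained the $\sqrt m$ rate for Gaussians in polynomial time, also by drawing from a parameter-free conditional law. Conditioning on a sufficient statistic is classical, and it underlies the sample amplifiers of Axelrod et al. (2024).

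The second is Lipschitz extension. Formula (2) is a McShane extension of $\log K$. Borgs et al. (2018) use an extension of this type, followed by normalization, to extend an algorithm that is already private on a set of datasets. Our kernel is not private at the required level even on typical datasets. We therefore extend from a set of dataset–output pairs and must bound the added mass. The reductions from robustness to privacy of Hopkins et al. (2023) and Asi et al. (2023) also score an output by a Hamming distance. They control the size of the estimation error, whereas a sampler must control its whole distribution.

The third is lower bounds. Parts (a) and (c) of Theorem 3 use packing (Hardt and Talwar, 2010), together with a distributional form of group privacy as in Karwa and Vadhan (2018). Part (b) is a fingerprinting argument (Bun et al., 2014; Kamath et al., 2022). In it we subtract the contribution of the other records, which turns a bound on $n$ into a bound on $n-m$.

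## C Omitted Algorithm, Proof of Correctness

In this appendix, $O(\cdot)$ hides constants that depend only on $C_0$. Set
$$t_0=\Big\lceil\frac{2DL}\varepsilon\Big\rceil,\qquad\rho_t=C_1L\sqrt{t\,t_0},\qquad\omega=\frac\varepsilon{10},\qquad\eta=\frac{\varepsilon}{48C_0L}.$$
The constant $C_1\ge1$ is large in terms of $C_0$, and the constant $C$ in (3) is large in terms of both. Call $(T,y)$ *calm* if it is $C_0$-smooth and $\|\nabla\psi_y(T)\|\le\eta$.

> **Algorithm 1** (Envelope sampler)
>
> **Input:** a dataset $X\in\mathcal X^n$.
>
> Declare a pair $(X',y)$, with $T'=T(X')$, to be good if:
>
> (G1) $(T',y)$ is calm and $\|T'\|\le2nM$;
>
> (G2) $\big\|\sum_{i\in I}(\phi(x_i')-T'/n)\big\|\le2\rho_{|I|}$ whenever $|I|\le t_0$;
>
> (G3) $|\langle\nabla\psi_y(T'),\phi(x_i')-T'/n\rangle|\le4\omega$ for all $i$.
>
> Define $F$ by (2) and let $Z(X)=\int F(y\mid X)\,dy$.
>
> **Return** a draw from the density $F(\cdot\mid X)/Z(X)$.

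The supremum in (2) is of a Borel function over a Borel set, so it is universally measurable.

We first record a consequence of (3). Since $\rho_{t_0}=O(DL^2/\varepsilon)$, we have $t\le\rho_t\le r/(5C_0)$ for $1\le t\le t_0$. Also $h\rho_t=O(\varepsilon/(CL^2))$ and $h\rho_t^2=O(\varepsilon t/(CL))$. Let $(T',y)$ be calm and let $g=\nabla\psi_y(T')$. Then all $z,z'$ within $5\rho_t$ of $T'$ satisfy
$$\|\nabla\psi_y(z)-g\|\le\min\Big\{\eta,\frac{\omega t}{10\rho_t}\Big\},\qquad|\psi_y(z)-\psi_y(z')-\langle g,z-z'\rangle|\le\omega t.\tag{4}$$

Fix $P\in\mathcal P$ and let $X\sim P^n$. Write
$$T=T(X),\qquad a_i=\phi(x_i)-\mu,\qquad A_I=\sum_{i\in I}a_i,\qquad T_I=T-A_I.$$
Call $X$ *typical* if $T$ is attainable, $\|A_{[n]}\|\le n$, and $\|A_I\|\le\rho_{|I|}$ whenever $|I|\le t_0$.

**Proof.** (Of Theorem 1) We may assume $\alpha<1/8$. Let $H(y)$ be the supremum of $K(y\mid T(X'))$ over good pairs $(X',y)$.

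Take a maximal $1$-separated set of attainable points of norm at most $2nM$. It has at most $(5nM)^D$ elements. If $(X',y)$ is good, some element $T_0$ lies within $1$ of $T(X')$, and (4) gives $K(y\mid T(X'))\le eK(y\mid T_0)$. Hence
$$e^{-\varepsilon t_0}\int H(y)\,dy\le e^{1-2DL}(5nM)^D\le\alpha.$$
In particular $Z$ is finite. It is positive because good pairs have positive probability, by Lemmas 2 and 4.

Let $X$ be typical. Split the supremum (2) according to whether $\mathrm{dist}(X,X')\le t_0$. Lemma 5 gives
$$F(y\mid X)\le K(y\mid T)+\Psi(X,y)+e^{-\varepsilon t_0}H(y),$$
where $\mathbb E\int\Psi\,dy\le\alpha$ by Lemma 3. Thus $\mathbb E[(Z(X)-1)_+;X\text{ typical}]\le2\alpha$.

By Lemma 1, the algorithm is $2\varepsilon$-DP. By Lemmas 1, 2 and 4, its expected total variation distance from $K(\cdot\mid T)$ is at most $3\alpha+3\alpha+2\alpha$. Averaging $K(\cdot\mid T)$ over $X$ gives $P^m$. ∎

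**Lemma 1.** *Define $F$ by (2) from any Borel set of good pairs, and suppose $0<Z(X)<\infty$ for some $X$. Then sampling from $F/Z$ is $2\varepsilon$-DP. If $T(X)$ is attainable, then with $Y\sim K(\cdot\mid T(X))$,*
$$\mathrm{TV}\big(F(\cdot\mid X)/Z(X),\,K(\cdot\mid T(X))\big)\le\Pr[(X,Y)\text{ is not good}\mid X]+(Z(X)-1)_+.$$

**Proof.** By the triangle inequality for $\mathrm{dist}$, both $F$ and $Z$ change by a factor of at most $e^\varepsilon$ between neighbors. This proves privacy, and shows that $Z$ is positive and finite everywhere.

Taking $X'=X$ in (2) gives $F\ge K$ on good pairs. If $p$ is the probability of a good pair, the two densities overlap in mass at least $p/\max\{Z,1\}\ge p-(Z-1)_+$. ∎

**Lemma 2.** *$X$ is typical with probability at least $1-3\alpha$.*

**Proof.** We use the splitting argument of Adamczak et al. (2010). Except with probability $2nDe^{-2L}\le\alpha$, every coordinate of every $a_i$ has absolute value at most $2C_0L$.

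Let $J,J'$ be disjoint with $|J|+|J'|=t$. Conditioning on the records in $J'$ and using hypothesis 1,
$$\Pr\big[\langle A_J,A_{J'}\rangle>3C_0tL\|A_{J'}\|\big]\le2^te^{-3tL}.$$
There are at most $(2n)^t$ such pairs, and $\sum_{t\ge1}(4ne^{-3L})^t\le\alpha$. Assume that none of these events occurs.

For a uniformly random subset $J$ of $I$,
$$\|A_I\|^2=\sum_{i\in I}\|a_i\|^2+4\,\mathbb E_J\langle A_J,A_{I\setminus J}\rangle.$$
So $u_t=\max_{|I|\le t}\|A_I\|$ satisfies $u_t^2\le4C_0^2tDL^2+12C_0tLu_t$. This gives $u_t=O(L\sqrt{t(D+t)})\le\rho_t$ for $t\le t_0$.

Finally, Bernstein's inequality in each coordinate gives $\|A_{[n]}\|=O(\sqrt{nDL})\le n$, except with probability $\alpha$. ∎

**Lemma 3** (Decoupling). *There is a function $\Psi(X,y)\ge0$ with $\mathbb E\int\Psi(X,y)\,dy\le\alpha$ and the following property. Let $X$ be typical and $1\le t=|I|\le t_0$. Let $(T',y)$ be calm with $\|T'-T_I\|\le4\rho_t$, and put $g=\nabla\psi_y(T')$. If $a:=|\langle g,A_I\rangle|\ge3\omega t$, then*
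$$\exp\big(\psi_y(T_I)+a+\omega t\big)\le\Psi(X,y).$$

**Proof.** Replace the records in $I$ by fresh draws from $P$. The new statistic is $\tilde T=T_I+\tilde A_I$, and it is independent of the original records in $I$. Put $\tilde g=\nabla\psi_y(\tilde T)$ and
$$\Psi_I(X,y)=\mathbb E_{\rm fresh}\Big[K(y\mid\tilde T)\,\mathbf 1\{\|\tilde g\|\le2\eta\}\exp\frac{|\langle\tilde g,A_I\rangle|}{2C_0\eta}\Big],$$
where the integrand is zero if $\tilde g$ is undefined.

Integrate first over the original records in $I$, using hypothesis 1, and then over $y$. This gives $\mathbb E\int\Psi_I\,dy\le2^{|I|}$. Set $\Psi=\sum_{I\ne\emptyset}e^{-3L|I|}\Psi_I$. Then
$$\mathbb E\int\Psi\,dy\le\sum_{t\ge1}(2ne^{-3L})^t\le\alpha.$$

Now fix $X,y,I,T'$ as in the statement. We have $\mathbb E\|\tilde A_I\|^2=O(tD)\le\rho_t^2/4$ and $\mathbb E|\langle g,\tilde A_I\rangle|\le tC_0\eta\le\omega t/4$. So with probability at least $1/2$, both $\|\tilde A_I\|\le\rho_t$ and $|\langle g,\tilde A_I\rangle|\le\omega t$ hold. On this event, (4) gives
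$$\psi_y(\tilde T)\ge\psi_y(T_I)-2\omega t,\qquad\|\tilde g\|\le2\eta,\qquad|\langle\tilde g,A_I\rangle|\ge a-\omega t\ge2a/3.$$
Therefore
$$\Psi_I\ge\tfrac12\exp\big(\psi_y(T_I)-2\omega t+16aL/\varepsilon\big).$$
Since $a\ge3\omega t=0.3\,\varepsilon t$, we have $16aL/\varepsilon\ge2a+4Lt\ge a+3\omega t+3Lt+\log2$. The claim follows. ∎

**Lemma 4.** *Let $Y\sim K(\cdot\mid T)$. The probability that $X$ is typical and $(X,Y)$ is not good is at most $3\alpha$.*

**Proof.** A typical $X$ satisfies (G2) and $\|T\|\le2nM$. The pair $(T,Y)$ has the law of $(T,(x_1,\dots,x_m))$, so it is smooth except with probability $\alpha$.

Next we bound $g=\nabla\psi_Y(T)$. Let $\lambda=\lfloor1/(2C_0\sqrt h)\rfloor$. Since $hr^2=mr/n\ge1/2$, we have $\lambda\le r/C_0$. By (3), $\lambda\ge1/(4C_0\sqrt h)$. Whenever $T\pm\lambda e_k$ is attainable, the ratio $K(Y\mid T\pm\lambda e_k)/K(Y\mid T)$ has conditional mean at most $1$. So all these ratios are at most $e^L$, except with probability $2De^{-L}\le\alpha$. For a smooth pair, Taylor's theorem then gives $\lambda|g_k|\le L+C_0h\lambda^2/2\le L+1$. Hence $\|g\|=O(L\sqrt{hD})\le\eta$, which proves (G1).

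Finally, suppose that $X$ is typical and $(T,y)$ is calm, but (G3) fails at $i$. Since $\|T/n-\mu\|\le1$, we have $a=|\langle g,a_i\rangle|\ge4\omega-\eta\ge3\omega$. Apply (4) and Lemma 3 with $T'=T$ and $I=\{i\}$:
$$K(y\mid T)\le\exp(\psi_y(T_I)+a+\omega)\le\Psi(X,y).$$
So this event has probability at most $\mathbb E\int\Psi\,dy\le\alpha$. ∎

**Lemma 5.** *Let $X$ be typical, let $(X',y)$ be good, and let $t=\mathrm{dist}(X,X')\le t_0$. Then*
$$K(y\mid T(X'))\,e^{-\varepsilon t}\le\max\{K(y\mid T),\Psi(X,y)\}.$$

**Proof.** Assume $t\ge1$, and let $I$ be the set on which the datasets differ. Put $T'=T(X')$, $g=\nabla\psi_y(T')$ and $A'=\sum_{i\in I}(\phi(x'_i)-T'/n)$. Direct expansion gives
$$T'-T_I=A'+t\,(T'/n-\mu),\qquad(n-t)(T'/n-\mu)=A'+A_{[n]}-A_I.$$
The second identity and $t\le\rho_t\le n/5$ give $\|T'/n-\mu\|\le2$. The first identity, with (G2) and (G3), then gives
$$\|T'-T_I\|\le4\rho_t,\qquad|\langle g,T'-T_I\rangle|\le4\omega t+2\eta t\le5\omega t.$$
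By (4) and $\varepsilon=10\omega$,
$$\psi_y(T')-\varepsilon t\le\psi_y(T_I)-4\omega t.$$
If $|\langle g,A_I\rangle|<3\omega t$, the right side is at most $\psi_y(T)$ by (4). Otherwise it is at most $\log\Psi(X,y)$ by Lemma 3. ∎

## D Proofs

**Proof.** (Of Theorem 2) Constant factors in $\varepsilon$ and $\alpha$ are removed by rescaling. We take $r$ to be a large multiple of $L^4(D/\varepsilon+\Delta)$. The logarithm in Theorem 1 is then $O(L)$, and (3) holds. It remains to check the two hypotheses.

*Gaussian means.* Take $\phi(x)=x$ and $M=R$, so that hypothesis 1 is immediate. Up to terms that do not involve $T$,
$$\psi_y(T)=-\frac{\|T-\sum_jy_j\|^2}{2r}+\frac{\|T\|^2}{2n}.$$
The Hessian is $-hI$, and every pair is smooth.

*Bernoulli products.* Take $\phi(x)=x$ and $M=\sqrt d$. Hypothesis 1 follows from Hoeffding's inequality. If column $j$ of $y$ has $k_j$ ones, then in falling factorials
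$$K(y\mid T)=\prod_{j=1}^d\frac{(T_j)_{k_j}\,(n-T_j)_{m-k_j}}{(n)_m}.\tag{5}$$
The logarithm of this expression defines $\psi_y$ for real $T$ with $0<T_j-k_j<r$.

With probability $1-\alpha$, every $j$ has $T_j\in[n/4,3n/4]$ and $T_j-k_j\in[r/4,3r/4]$. Within distance $r/8$ of such a point, the same ranges hold with $1/8$ and $7/8$, and all integer points are attainable. The Hessian is diagonal. Comparing sums with integrals bounds its entries in absolute value by
$$\frac{k_j}{T_j(T_j-k_j)}+\frac{m-k_j}{(n-T_j)(r-T_j+k_j)}\le64h.$$

*General Gaussians, $m\ge d$.* A grid on the parameters gives a total variation cover of $\mathcal G_d$, at any fixed radius, whose size has logarithm $O(d^2L)$. We run hypothesis selection on $O(d^2L/\varepsilon)$ separate records. We apply the affine map that standardizes the selected Gaussian to the remaining records, and invert it on the output. The two stages use disjoint records, so privacy is preserved.

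Write $z=(x,1)\in\mathbb R^{d+1}$. Projecting onto lines shows that, for a small enough radius, the standardized distribution satisfies $\|\mathbb Ezz^\top-I\|_{\rm op}\le1/8$. We apply Theorem 1 to the Gaussians with this property. Let $\phi(x)$ be $zz^\top$ without its constant corner, in orthonormal coordinates for the Frobenius norm. Hypothesis 1 holds with $M=O(\sqrt d)$.

Identify $T$ with $S=\sum_iz_iz_i^\top$, and let $W$ be the corresponding sum for $y$. The attainable points are those with $S\succ0$. By the normal–Wishart law of the sample mean and covariance, the statistic of $k>d$ records has density equal to a constant times $\det(S)^{(k-d-2)/2}$ times the likelihood. The likelihoods cancel on conditioning. For $S\succ W$, this leaves
$$K(y\mid S)=c_{n,m,d}\,\frac{\det(S-W)^{b'}}{\det(S)^{b}},\qquad b=\frac{n-d-2}2,\quad b'=\frac{r-d-2}2.\tag{6}$$

By generating and discarding $O(d+L)$ extra outputs, we may assume that $m$ exceeds a large multiple of $d+L$. This is absorbed in the stated overhead. Put $N_0=S/n$ and $N_1=(S-W)/r$. With probability $1-\alpha$, both $W/m$ and $N_1$ are within $1/4$ of $I$ in operator norm. Throughout the ball of radius $r/4$ around $S$, the matrices $N_0$ and $N_1$ are then within $1/2$ of $I$, and
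$$\|N_0-N_1\|_{\rm op}=\frac mn\,\|W/m-N_1\|_{\rm op}\le\frac mn.$$

For symmetric $E$ with $\|E\|_F=1$, let $q(N)=\mathrm{tr}(N^{-1}EN^{-1}E)$. The second derivative of $\psi_y$ along $E$ is
$$\frac b{n^2}\,q(N_0)-\frac{b'}{r^2}\,q(N_1).$$
We have $0\le q(N_0)\le4$ and $|q(N_0)-q(N_1)|\le16m/n$. Also $b'/r^2\le1/(2r)$ and $|b'/r^2-b/n^2|\le h/2+(d+2)h/r\le2h$. The second derivative is therefore at most $16h$ in absolute value, which proves hypothesis 2.

*General Gaussians, $m<d$.* Run the sampler of Lemma 6 on $m$ disjoint datasets, each with accuracy $\alpha/m$. This uses $O(mdL^3/\varepsilon)$ records.

*Log-concave families.* Strongly log-concave distributions are sub-Gaussian, which gives hypothesis 1. Let
$$f_k(T)=\int_{w_1+\dots+w_k=0}\exp\Big(-\sum_iV(T/k+w_i)\Big)\,dw.$$
Up to terms that do not involve $T$, we have $\psi_y(T)=\log f_r(T-\sum_jy_j)-\log f_n(T)$. Prékopa's theorem gives $-\nabla^2\log f_k\succeq0$. Differentiating under the integral expresses $-\nabla^2\log f_k$ as an average of $k^{-2}\sum_i\nabla^2V$ minus a covariance, so it is at most $(C_0/k)I$. Hence $\|\nabla^2\psi_y\|_{\rm op}\le C_0/r$, which is at most $2C_0h$ when $m\ge r$. Take $r$ to be a large multiple of $L^4d/\varepsilon^2$ and generate $\max\{m,r\}$ outputs. The overhead is at most $2r$. ∎

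**Lemma 6.** *$\mathcal G_d$ has an $\varepsilon$-DP $(1,\alpha)$-sampler that reads $O(dL^3/\varepsilon)$ records, where $L=\log(10dR\kappa/(\alpha\varepsilon))$.*

**Proof.** Let $t_0=\lceil C_1dL/\varepsilon\rceil$ and $n=\lceil CdL^3/\varepsilon\rceil$, with $C_1$ large and $C$ larger. Write $z_i=(x_i,1)$, $S=\sum_iz_iz_i^\top$ and $w=(y,1)$. Let $\bar x$ and $\hat\Sigma$ be the empirical mean and covariance. For $m=1$, formula (6) becomes
$$K(y\mid S)=c\,\det(S)^{-1/2}(1-q)_+^{(n-d-3)/2},\qquad q=w^\top S^{-1}w=\frac{1+\|\hat\Sigma^{-1/2}(y-\bar x)\|^2}{n}.$$

Call $X$ *regular* if:

- $\hat\Sigma\succeq I/2$;
- $z_i^\top S^{-1}z_i\le\varepsilon/4$ for all $i$;
- $\sum_{i\in I}z_iz_i^\top\preceq S/2$ whenever $|I|\le t_0$.

Let $R'=R+O(\sqrt{\kappa dL})$. Call $(X,y)$ good if $X$ is regular, $\|y\|\le R'$, $q\le1/4$, and $(z_i^\top S^{-1}w)^2\le\varepsilon/(4n)$ for all $i$. We use the envelope (2) with these good pairs.

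First, $(X,Y)$ is good with probability $1-O(\alpha)$. The conditions on $\hat\Sigma$ and $\|Y\|$ follow from Appendix A and $Y\sim P$. The others are affine invariant, so take $P=N(0,I)$. With probability $1-O(\alpha)$, we have $S\succeq(n/2)I$, $\|z_i\|^2=O(dL)$ for all $i$, and $\|\sum_{i\in I}z_iz_i^\top\|_{\rm op}=O(d+t_0L)$ whenever $|I|\le t_0$. This gives regularity. Since $(S,Y)$ has the law of $(S,x_1)$, it also gives $nq=O(dL)$.

Next, $nz_i^\top S^{-1}w=1+\langle\xi_i,\zeta\rangle$, where $\xi_i=\hat\Sigma^{-1/2}(x_i-\bar x)$ and $\zeta=\hat\Sigma^{-1/2}(Y-\bar x)$. Given $X$, the vector $\zeta$ is spherically symmetric. So with probability $1-\alpha$, every $i$ has
$$\langle\xi_i,\zeta\rangle^2=O(L/d)\,\|\xi_i\|^2\|\zeta\|^2=O(dL^3).$$
This gives the last condition.

Second, let $X$ be regular and $(X',y)$ good, and let the datasets differ on a set $I$ of size $t\le t_0$. Let $S_0$ be the sum over their common records, so that $S/2\preceq S_0\preceq S$ and $S'/2\preceq S_0\preceq S'$. Then
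$$\log\frac{\det S}{\det S'}\le\log\frac{\det S}{\det S_0}\le\sum_{i\in I}z_i^\top S_0^{-1}z_i\le\frac{\varepsilon t}2.$$
Also $q\le w^\top S_0^{-1}w\le2q'\le1/2$. Since $(I-N)^{-1}-I\preceq2N$ for $0\preceq N\preceq I/2$,
$$q-q'\le w^\top(S_0^{-1}-S'^{-1})w\le2\sum_{i\in I}(z_i'^\top S'^{-1}w)^2\le\frac{\varepsilon t}{2n}.$$
Together these give $\log K(y\mid S')-\log K(y\mid S)\le\varepsilon t/4+n(q-q')_+\le\varepsilon t$. So datasets within distance $t_0$ contribute at most $K(y\mid S)$ to (2).

Third, for a regular dataset, $q\le3/n$ on the unit ball around $\bar x$. The density $K$ is within a constant factor of its maximum on that ball, so the maximum is $O(1)$ divided by the volume of the ball. Datasets at distance more than $t_0$ therefore contribute mass $O(R'^de^{-\varepsilon t_0})\le\alpha$.

Thus $Z(X)\le1+\alpha$ for regular $X$. Lemma 1 and rescaling finish the proof. ∎

**Proof.** (Of Theorem 3) For each family we choose a member $P_0$, a statistic $s:\mathcal X\to\mathbb R^{D'}$ with $D'=\Theta(D)$, and perturbations $P_v$ indexed by $v\in\{\pm1\}^{D'}$. Below, $c_1$ is a small constant, and $V$ is the symmetric matrix with zero diagonal and off-diagonal entries $v$.

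| Family | $P_0$ | $s(x)$ | $P_v$ | $b$ |
|---|---|---|---|---|
| $\mathcal B_d$ | uniform | $2x-\mathbf 1$ | biases $(1+bv_j)/2$ | $c_1/\sqrt m$ |
| $\mathcal M_d$ | $N(0,I)$ | $x$ | $N(bv,I)$ | $c_1/\sqrt m$ |
| $\mathcal G_d$ | $N(0,\frac32I)$ | $(\frac23x_jx_k)_{j<k}$ | $N(0,\frac32(I+bV))$ | $c_1/\sqrt{\max\{m,d\}}$ |

Under $P_0$, the statistic $s$ has mean zero and identity covariance.

In the first two rows, call every $v$ admissible. In the third, call $v$ admissible if $\|bV\|_{\rm op}\le1/3$. At least half of all $v$ qualify, because a random symmetric sign matrix has norm $O(\sqrt d)$. For admissible $v$, the distribution $P_v$ lies in the family and
$$\mathbb E_{P_v}s=bv,\qquad\mathrm{Cov}_{P_v}(s)\preceq O(1)I,\qquad1+\chi^2(P_v\|P_0)\le e^{O(b^2D')}.$$
Indeed, the last quantity equals $(1+b^2)^d$, $e^{b^2d}$ and $\det(I-b^2V^2)^{-1/2}$ in the three cases.

Write $\sigma(\cdot)$ for the sum of $s$ over a list of records. Put $J=mb^2D'=\Theta(B)$, which is large when $d\ge d_0$.

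*Part (a).* For a large constant $C_2$, let
$$E_v=\{y:\ \langle\sigma(y),v\rangle\ge mbD'/2,\ \ \|\sigma(y)\|^2\le C_2mD'\}.$$
Chebyshev's and Markov's inequalities give $P_v^m(E_v)\ge3/4$ for admissible $v$. The output law therefore has $Q_v(E_v)\ge1/2$. For fixed $y$ and uniform $v$, Hoeffding's inequality gives $\Pr_v[y\in E_v]\le e^{-J/(8C_2)}$. Hence some admissible $v$ has
$$Q_v(E_v)\ge\tfrac12,\qquad Q_0(E_v)\le2e^{-J/(8C_2)}.\tag{7}$$

Let $\gamma=\mathrm{TV}(P_v,P_0)=O(\min\{1,b\sqrt{D'}\})$. With all other records fixed, the probability of an output event varies by a factor of at most $e^\varepsilon$ as one record varies. Changing the law of that record from $P_0$ to $P_v$ thus multiplies the probability by at most $1+\gamma(e^\varepsilon-1)$. Doing this for each record gives $Q_v(E_v)\le e^{2\varepsilon\gamma n}Q_0(E_v)$.

By (7), $\varepsilon n=\Omega(\max\{J,\,mb\sqrt{D'}\})$. This is $\Omega(B+\sqrt{mD})$ when $b=c_1/\sqrt m$. In the remaining case, $\mathcal G_d$ with $m<d$, the term $B$ already dominates $\sqrt{mD}$.

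Finally, Cauchy–Schwarz gives $Q_v(E_v)^2\le e^{O(nb^2D')}Q_0(E_v)$. With (7), this yields $n=\Omega(m)$.

*Part (b).* Assume $n\le m+D/\varepsilon^2$, since otherwise there is nothing to prove. Put $N=2md^2/\varepsilon^2$, which is at least $n$, $m$ and $D$. By the choice of $C$, both $\alpha$ and $\delta$ are smaller than any fixed power of $1/N$ that we need. Let $X\sim P_0^n$ and $Y=\mathcal A(X)$. Let $f(y)$ be $\sigma(y)$ with each coordinate clipped to $[-N^2,N^2]$. We claim that every coordinate $k$ satisfies
$$\mathbb Ef_k(Y)^2\le m+1/N,\qquad\mathbb E[\sigma_k(X)f_k(Y)]\ge m-1/N.\tag{8}$$

The first inequality follows from accuracy. For the second, let $P_\tau$ be the tilt of $P_0$ by $e^{\tau s_k}$ with $\tau=N^{-5}$. It belongs to the family. The second derivative in $\tau$ of the likelihood ratio of at most $N$ records has $L^1$ norm $O(N)$. Hence any randomized function $G$ of those records with $|G|\le N^2$ satisfies
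$$\mathbb E_\tau G-\mathbb E_0G=\tau\,\mathbb E_0[\sigma_kG]+O(N^3\tau^2).$$
Apply this once to $f_k(\mathcal A(X))$ and once to $f_k$ of $m$ real records. By accuracy, the left sides differ by at most $4\alpha N^2$. For real records, a fourth moment bound gives $\mathbb E_0[\sigma_kf_k]\ge m-O(m^2/N^4)$. Dividing by $\tau$ proves (8).

Let $\beta=m/n$. By (8),
$$\mathbb E\|f(Y)-\beta\sigma(X)\|^2\le D'\Big(\beta(n-m)+\frac{1+2\beta}N\Big).$$
The right side would be negative if $n<m$. So $r\ge0$, and the right side is at most $D'\beta(r+3)$. Define
$$Z_i=f(Y)-\beta\sum_{j\ne i}s(x_j),$$
which then satisfies $\mathbb E\|Z_i\|^2\le2D'\beta(r+4)$.

Let $U_i=\langle s(x_i),Z_i\rangle$, and let $U_i'=\langle s(x_i'),Z_i\rangle$ for a fresh $x_i'\sim P_0$. Then $\mathbb EU_i'=0$ and $\mathbb EU_i'^2=\mathbb E\|Z_i\|^2$. Swapping $x_i$ and $x_i'$ shows that the laws of $U_i$ and $U_i'$ satisfy the $(\varepsilon,\delta)$ inequality in both directions. Integrating tails up to a level $u$ gives
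$$\mathbb E(U_i)_+\le e^\varepsilon\mathbb E(U_i')_++\delta u+\frac{\mathbb EU_i^2}u,\qquad\mathbb E(U_i')_-\le e^\varepsilon\mathbb E(U_i)_-+\delta u+\frac{\mathbb EU_i'^2}u.$$
Both second moments are $N^{O(1)}$. Taking $u$ to be a large power of $N$, we get
$$\mathbb EU_i\le2\varepsilon\sqrt{2D'\beta(r+4)}+N^{-2}.$$

On the other hand, (8) gives $\sum_i\mathbb EU_i=\mathbb E\langle\sigma(X),f(Y)\rangle\ge D'(m-1/N)$. Combining the two bounds,
$$mD'\le32\,\varepsilon^2\,n\,(r+4).$$
Since $n\le2\max\{m,r+4\}$, this gives $r+4=\Omega(\Delta)$. As $\Delta\ge\sqrt{d_0}$, we conclude that $r=\Omega(\Delta)$.

Now let $\delta=0$. Part (a) gives $n\ge c'B/\varepsilon$ for a constant $c'>0$. If $m\le c'B/(2\varepsilon)$, then $r\ge c'B/(2\varepsilon)$. Otherwise $m>c'B/2$. For $\mathcal G_d$ with $d\ge d_0$, this forces $m\ge d$. So in all three families $B=\Theta(D)$ and $m=\Omega(D)$, which gives $\Delta=\Omega(B/\varepsilon)$.

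*Part (c).* Use the perturbations and events of part (a) for a single record, where $J=\Theta(d)$. The argument for (7) gives an admissible $v$ with $\hat P_v(E_v)\ge1/2$ and $\hat P_0(E_v)\le2e^{-\Omega(d)}$. Group privacy for the event that all $m$ outputs lie in $E_v$ gives $\hat P_v(E_v)^m\le e^{\varepsilon n}\hat P_0(E_v)^m$. Hence $\varepsilon n=\Omega(md)$. ∎

**Proof.** (Of Theorem 4) Let $L=\log(10d/(\alpha\delta))$ and $r=\lceil CL^2\Delta\rceil$. By (1), $h\le\varepsilon^2/(CdL^2)$.

Clip each column count to $[\lceil n/4\rceil,\lfloor3n/4\rfloor]$ and sample from (5). To do this, shuffle each column of $n$ bits with the clipped number of ones, independently, and keep the first $m$ bits. With probability $1-\alpha$ no count is clipped, which proves accuracy.

For privacy, consider one column whose clipped counts on two neighbors are $T$ and $T+1$. If the output column has $k$ ones and $u=T-k$, the likelihood ratio is
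$$\frac{(T+1)/n}{(u+1)/r}\cdot\frac{1-u/r}{1-T/n}.$$
Apply Hoeffding's inequality without replacement to the smaller of the released and unreleased parts, whose size is $\min\{m,r\}\le2hr^2$. Under either count, except with probability $2e^{-2L}$, both $|u/r-T/n|$ and $|(u+1)/r-(T+1)/n|$ are at most $\sqrt{2hL}+h$. The likelihood ratio is then $e^{\pm O(\sqrt{hL})}$.

Each column is therefore $(O(\sqrt{hL}),2e^{-2L})$-DP. Advanced composition over the $d$ columns gives $(O(L\sqrt{dh}+dhL),\delta)$-DP. This is $(\varepsilon,\delta)$-DP for large $C$. ∎
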